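# Tolerant testing of matrix product states

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleimanifar and Wright showed that $O(nr^2/\delta^2)$ copies of an $n$-qudit pure state suffice to decide whether it is exactly a matrix product state (MPS) of bond dimension $r$ or is $\delta$-far from all such states. We show that the same number of copies suffices for *tolerant* testing: for every fixed $\alpha<1$, one can distinguish distance at most $\alpha\delta$ from distance at least $\delta$. The bound has no logarithmic factors, does not depend on the dimensions of the qudits, and holds for mixed states.

We also prove that tolerant testing requires $\Omega(nr/(\delta^2\log(nr)))$ copies for $r\ge2$. For constant $r$, the previous lower bound was of order $\sqrt n/\delta^2$. Together with a theorem of Wang for $r=\Omega(\log n)$, this determines the copy complexity up to logarithmic factors.

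Our main tool is a sharp analysis of the MPS tester. For $r\ge2$ and $m\ge 25nr^2/\delta^2$, its worst-case acceptance probability on $m$ copies of a state at distance $\delta\le1/2$ is $\big(1-\delta^2+\Theta(\delta r\sqrt{n/m})\big)^m$.

## 1 Introduction

Our subject is the distance from an unknown state to the set of matrix product states.

**Definition 1.1** (Distance to $\mathrm{MPS}(r)$). A unit vector $|\phi\rangle\in\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$ belongs to $\mathrm{MPS}(r)$ if, for every $i$, its reduced state on the first $i$ qudits has rank at most $r$. For a density matrix $\rho$, set
$$\mathrm{Overlap}_r(\rho)=\max_{|\phi\rangle\in\mathrm{MPS}(r)}\langle\phi|\rho|\phi\rangle,\qquad \mathrm{Dist}_r(\rho)=\sqrt{1-\mathrm{Overlap}_r(\rho)}.$$

These are the MPS with open boundary conditions. For pure $\rho$, the quantity $\mathrm{Dist}_r(\rho)$ is the trace distance to $\mathrm{MPS}(r)$. The states that motivate this class, such as ground states of gapped spin chains, are usually only close to it. This calls for a tester that accepts nearby states too.

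**Definition 1.2** (Tolerant tester). Let $0\le\delta_1<\delta_2\le1$. A *$(\delta_1,\delta_2)$-tolerant tester for $\mathrm{MPS}(r)$* measures copies of $\rho$. It must accept with probability at least $2/3$ if $\mathrm{Dist}_r(\rho)\le\delta_1$, and with probability at most $1/3$ if $\mathrm{Dist}_r(\rho)\ge\delta_2$.

Most earlier work concerns pure states with $\delta_1=0$ and $\delta_2=\delta$. Soleimanifar and Wright [SW22] proved that $O(nr^2/\delta^2)$ copies suffice and that $\Omega(\sqrt n/\delta^2)$ are needed for $r\ge2$. Chen, Wang, and Zhang [CWZ24] raised the lower bound to $\Omega((\sqrt{nr}+r)/\delta^2)$. For $r\ge2+\log n$, Lovitz and Lowe [LL24] showed that testers with perfect completeness need $\Omega(nr^2/(\delta^2\log n))$ copies. The following bound holds for general testers.

**Theorem 1.3** ([Wan26, Theorem 1.11]). *For sufficiently small $\delta$ and $\Omega(\log n)\le r\le\exp(O(\sqrt n/\delta))$, every $(0,\delta)$-tolerant tester for $\mathrm{MPS}(r)$ uses $\Omega\big(nr^2/(\delta^2\log^2(nr))\big)$ copies.*

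Less is known when $\delta_1>0$. By continuity, the tester of [SW22] tolerates $\delta_1$ of order $\delta_2/(r\sqrt n)$. There are also several ways to estimate the overlap within $\pm\eta$.

- For bipartite pure states, $O(r^2/\eta^2)$ copies suffice [OW16].
- For $r=1$, Bao, Helsen, and Nguyen [BHN26] use $2^{\widetilde O(\eta^{-5})}$ copies, independent of $n$.
- For general $n$ and $r$, the agnostic learner of Cedillo Vayson de Pradenne and Cotler [CC26], building on [BBK+24], uses $\mathrm{poly}(n,d,r,1/\eta)$ copies, where $d=\max_i d_i$. Classical shadows [HKP20] applied to a net use $\widetilde O(ndr^2/\eta^2)$ copies.

The last two bounds grow with $d$, which is the cost that the tester of [SW22] avoids.

### 1.1 The MPS tester

Let $\Pi_{\le r}$ be the accepting projector of the rank tester of O'Donnell and Wright [OW15], which we recall in Section 2.2.

**Definition 1.4** (The MPS tester [SW22]). Set $r_1=\cdots=r_{n-1}=r$ and $r_n=1$. Let $\Pi_{\mathrm{MPS}}$ be the product, over $i\in[n]$, of $\Pi_{\le r_i}$ applied to the first $i$ qudits of all the copies. The acceptance probability on $m$ copies is $\mathrm{Acc}_m(\rho)=\mathrm{Tr}[\Pi_{\mathrm{MPS}}\,\rho^{\otimes m}]$.

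The factors commute, so $\Pi_{\mathrm{MPS}}$ is a projector. We take $r_n=1$ in order to handle mixed states. This choice has no effect on pure states.

For $r=1$ and $m=2$ this is the product test, which was analyzed in [HM13, SW22] and then determined exactly by Beckey, Jeronimo, and Wu [BJW26]. For $r=1$, it is shown in [BHN26] that $\mathrm{Acc}_m^{1/m}$ converges to the overlap, uniformly in $n$ and $d$. Our first result covers every $r$ and $m$.

**Theorem 1.5** (MPS tester upper bound). *If $\mathrm{Dist}_r(\rho)=\delta$, then for all $m\ge1$,*
$$(1-\delta^2)^m\ \le\ \mathrm{Acc}_m(\rho)\ \le\ \Big(1-\delta^2+400\,\delta r\sqrt{n/m}\Big)^m.$$

In particular, $O((nr^2+\log(1/\beta))/\delta^2)$ copies give soundness error $\beta$. The error term is optimal up to its constant.

**Proposition 1.6** (MPS tester lower bound). *Let $n,r\ge2$, $0<\delta\le1/2$, and $m\ge25nr^2/\delta^2$. For large enough local dimensions, there is a pure state $\psi$ with $\mathrm{Dist}_r(\psi)=\delta$ and*
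$$\mathrm{Acc}_m(\psi)\ge\Big(1-\delta^2+\tfrac1{70}\,\delta r\sqrt{n/m}\Big)^m.$$

The analysis in [SW22] uses a single cut of the chain. Ours is an induction over all the cuts, a strategy suggested there. At each cut we replace the current operator by one of rank $r$, and we charge the error to the weight that was discarded. The discarded weights then telescope. Similar accounting appears in MPS truncation [VC06, CC26], and large and small eigenvalues are also treated separately in [BBK+24, BHN26]. The new step is Lemma 3.5, which controls the acceptance probability during this replacement.

### 1.2 Tolerant testing of matrix product states

Theorem 1.5 shows that $\mathrm{Acc}_m$ nearly determines the distance. However, this probability is exponentially small, so we cannot afford to estimate it by repetition. Instead, we average $\Pi_{\mathrm{MPS}}$ over random subsets of the copies and measure the resulting observable once. This gives our main result.

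**Theorem 1.7** (Estimating the distance to $\mathrm{MPS}(r)$). *Let $0<\gamma\le1/2$ and $0<\eta,\beta<1$. There is a measurement on*
$$O\!\left(\frac{nr^2+\log(1/\beta)}{\gamma\,\eta^2}\right)$$
*copies of an arbitrary state $\rho$ whose output $\widehat\delta$ satisfies*
$$\mathrm{Dist}_r(\rho)-\eta\ \le\ \widehat\delta\ \le\ (1+\gamma)\,\mathrm{Dist}_r(\rho)+\eta$$
*with probability at least $1-\beta$. On a state in $\mathrm{MPS}(r)$, the output is always $0$.*

To obtain a tester, put $g=\delta_2-\delta_1$, $\gamma=g/(3\delta_2)$, and $\eta=g/4$, and accept when $\widehat\delta<\delta_2-\eta$. This works because $(1+\gamma)\delta_1+\eta\le\delta_1+7g/12<\delta_2-\eta$.

**Corollary 1.8** (Tolerant testing upper bound). *There is a $(\delta_1,\delta_2)$-tolerant tester for $\mathrm{MPS}(r)$ that uses $O\big(nr^2\delta_2/(\delta_2-\delta_1)^3\big)$ copies and always accepts states in $\mathrm{MPS}(r)$.*

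The case $\delta_1=0$ recovers the copy bound of [SW22]. Our last theorem shows that a nearly linear dependence on $n$ is needed already for $r=2$.

**Theorem 1.9** (Tolerant testing lower bound). *There is a constant $c>0$ such that the following holds. Let $n,r\ge2$, $0<\alpha<1$, and $0<\delta\le1/2$, and suppose $\delta\ln(nr)\le c\alpha\sqrt n$. Then every $(\alpha\delta,\delta)$-tolerant tester for $\mathrm{MPS}(r)$ uses*
$$\Omega\!\left(\frac{\alpha^2\,nr}{\delta^2\log(nr)}\right)$$
*copies, even on pure states of local dimension $2r-1$.*

Using Theorem 1.9 for $r=O(\log n)$ and Theorem 1.3 for larger $r$ gives the following.

**Corollary 1.10** (Tolerant testing, nearly tight bound). *Fix $0<\alpha<1$. For large $n$, small $\delta$, and all $2\le r\le\exp(O(\sqrt n/\delta))$, the copy complexity of $(\alpha\delta,\delta)$-tolerant testing is $nr^2/\delta^2$, up to a factor of $O(\log^2(nr))$. For constant $r$, the factor is $O(\log n)$.*

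The bound of Corollary 1.8 cannot come from a general method that makes any tester tolerant at constant overhead. Products of qutrit pairs of Schmidt rank at most two can be tested with $O(\sqrt n)$ copies at any small constant distance [LL24, Corollary 1.2]. The proof of Theorem 1.9 applies unchanged to that property, and shows that testing it tolerantly takes $\Omega(n/\log n)$ copies.

Besides the logarithmic factors, two gaps remain. First, we bound only the number of copies, and we do not claim that our measurement is time-efficient. Second, we do not know whether the factor $1/\gamma$ is necessary. For purely additive error $\eta$ our upper bound is $O(nr^2/\eta^3)$, while the lower bound is $\widetilde\Omega(nr^2/\eta^2)$.

Section 3 proves Theorem 1.5 and Proposition 1.6. Sections 4 and 5 prove Theorems 1.7 and 1.9.

## 2 Preliminaries for tolerant MPS testing

We write $\phi$ for $|\phi\rangle\langle\phi|$, $\le$ for the positive semidefinite (PSD) order, and $\|\cdot\|$ for the operator norm. Schmidt coefficients are normalized to sum to $1$.

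### 2.1 Products of pairs

Let $h=\lfloor n/2\rfloor$. A *product of pairs* is a state $|\psi_1\rangle\otimes\cdots\otimes|\psi_h\rangle$, where $|\psi_i\rangle$ lives on qudits $2i-1$ and $2i$. If $n$ is odd, we append $|0\rangle$. Versions of the next lemma appear in [SW22, LL24].

**Lemma 2.1** (Overlap of a product of pairs). *A product of pairs has $\mathrm{Overlap}_r=\prod_i\omega_i$, where $\omega_i$ is the sum of the $r$ largest Schmidt coefficients of $|\psi_i\rangle$.*

*Proof.* Truncating each pair attains this value. For the converse, write the state as $|\psi\rangle=|\psi_1\rangle\otimes|\psi'\rangle$. Let $|\phi\rangle\in\mathrm{MPS}(r)$, and let $Q$ project onto the support of its first qudit. The vector $|\chi\rangle=(\langle\psi_1|Q\otimes I)|\phi\rangle$ has squared norm at most $\langle\psi_1|Q|\psi_1\rangle\le\omega_1$, and it has Schmidt rank at most $r$ at every cut. Since $\langle\psi|\phi\rangle=\langle\psi'|\chi\rangle$, the claim follows by induction. ∎

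### 2.2 Representation theory and Schur polynomials

For a partition $\lambda\vdash k$, let $\ell(\lambda)$ be its number of rows and $\lambda'$ its transpose. Let $\dim\lambda$ be the number of standard tableaux of shape $\lambda$, and $s_\lambda$ the Schur polynomial. We write $s_\lambda(X)$ for its value on the eigenvalues of $X$. The number $s_\lambda(1^D)$ is a positive integer if $\ell(\lambda)\le D$, and is zero otherwise.

Let $\Pi_\lambda$ be the Schur–Weyl projector on $(\mathbb C^D)^{\otimes k}$, and put $\Pi_{\le r}=\sum_{\ell(\lambda)\le r}\Pi_\lambda$. We use the following standard facts [Mac95, GW09].

- $\Pi_\lambda$ is a linear combination of permutations of the copies, with coefficients independent of $D$. It commutes with all permutations and all $X^{\otimes k}$, and $\mathrm{Tr}[\Pi_\lambda X^{\otimes k}]=\dim\lambda\cdot s_\lambda(X)$.
- An operator commuting with all permutations and all unitaries $U^{\otimes k}$ is a linear combination of the $\Pi_\lambda$.
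- The functions $s_\lambda(U)$ with $\ell(\lambda)\le r$ are orthonormal for the Haar measure on $\mathrm U(r)$.
- The Cauchy identities hold, the first for $|x_i|<1$:
$$\sum_\lambda s_\lambda(x)s_\lambda(1^D)=\prod_i(1-x_i)^{-D},\qquad\sum_\lambda s_\lambda(x)s_{\lambda'}(1^q)=\prod_i(1+x_i)^q.\tag{1}$$

Let $P$ be a Haar-random projector of rank $r$ on $\mathbb C^D$. The first two facts give
$$\mathbf E\,P^{\otimes k}=\sum_{\ell(\lambda)\le r}\frac{s_\lambda(1^r)}{s_\lambda(1^D)}\,\Pi_\lambda.\tag{2}$$
Hence the range of $\Pi_{\le r}$ is spanned by the spaces $E^{\otimes k}$ with $\dim E\le r$. Using superscripts for the number of copies, it follows that
$$\Pi^{(j+k)}_{\le r}\le\Pi^{(j)}_{\le r}\otimes\Pi^{(k)}_{\le r},\qquad\text{and}\qquad\Pi^{(k)}_{\mathrm{MPS}}\ge\phi^{\otimes k}\ \text{ for all }|\phi\rangle\in\mathrm{MPS}(r).\tag{3}$$

We will need a positive expansion of the inverse of (2). For $D=r+q$, define
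$$A_k=\sum_{\lambda\vdash k,\ \ell(\lambda)\le r}\frac{s_\lambda(1^D)}{s_\lambda(1^r)}\,\Pi_\lambda,\qquad C_j=\sum_{\nu\vdash j,\ \ell(\nu)\le r}\frac{s_{\nu'}(1^q)}{s_\nu(1^r)}\,\Pi_\nu.$$
Each $C_j$ is PSD, and $C_j=0$ for $j>rq$. Write $C_S$ for $C_{|S|}$ acting on the copies in $S$. The next lemma is an operator form of the classical Kummer transformation for hypergeometric functions of a matrix argument [Her55, Jam64]. We include a proof.

**Lemma 2.2** (Kummer transformation). *On $(\mathbb C^r)^{\otimes k}$, we have $A_k=\sum_{S\subseteq[k]}C_S$.*

*Proof.* Let $U$ be Haar-random in $\mathrm U(r)$. The operator $\mathbf E[U^{\otimes j}\det(I+U^\dagger)^q]$ is a linear combination of the $\Pi_\nu$. By the second identity in (1) and orthonormality, its trace against $\Pi_\nu$ is $\dim\nu\cdot s_{\nu'}(1^q)$ when $\ell(\nu)\le r$. So it equals $C_j$, and
$$\sum_SC_S=\mathbf E\big[(I+U)^{\otimes k}\det(I+U^\dagger)^q\big].$$
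This too is a linear combination of the $\Pi_\lambda$. It therefore suffices to show, for $\ell(\lambda)\le r$, that
$$\mathbf E\big[s_\lambda(I+U)\det(I+U^\dagger)^q\big]=s_\lambda(1^D).\tag{4}$$

Let $V(x)=\prod_{i<j}(x_i-x_j)$ and $c_r=(-1)^{r(r-1)/2}/(r!\,(2\pi\mathrm i)^r)$. For a class function $f$, the Weyl integration formula reads
$$\mathbf Ef(U)=c_r\oint f(x)V(x)^2\prod_jx_j^{-r}\,dx_j,$$
with each $x_j$ on the unit circle. After substituting $y_j=1+x_j$, the left side of (4) becomes
$$c_r\oint s_\lambda(y)V(y)^2\prod_jy_j^q(y_j-1)^{-D}\,dy_j.$$
The only poles are at $y_j=1$, so we may integrate over $|y_j|=2$. There, by (1),
$$\prod_jy_j^q(y_j-1)^{-D}=\prod_jy_j^{-r}\cdot\sum_\mu s_\mu(1/y)\,s_\mu(1^D),$$
and the series converges uniformly. Each term of the resulting integrand is a Laurent polynomial, so its contour can be moved to the unit circles. By the Weyl formula and orthonormality, only $\mu=\lambda$ contributes. This proves (4). ∎

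## 3 The MPS tester

### 3.1 Reducing the rank at one cut

We first isolate the properties of the tester that the induction uses.

**Definition 3.1** (Hereditary family). A sequence of projectors $W_k$ on $\mathcal H^{\otimes k}$, with $W_0=1$, is *$r$-hereditary* if each $W_k$ commutes with permutations of the copies and
$$W_k\le\Pi_{\le r},\qquad W_{j+k}\le W_j\otimes W_k.$$
For a PSD operator $\sigma$ of any trace, define $Z(\sigma)=\sum_{k\ge0}\mathrm{Tr}[W_k\sigma^{\otimes k}]/k!$.

Fix such a family for this subsection. For PSD $\sigma$ and $\tau$, permutation invariance gives
$$Z(\sigma+\tau)=\sum_{j,k\ge0}\frac{\mathrm{Tr}[W_{j+k}(\sigma^{\otimes j}\otimes\tau^{\otimes k})]}{j!\,k!}\ \le\ Z(\sigma)Z(\tau)\ \le\ Z(\sigma)\,e^{\mathrm{Tr}\,\tau}.\tag{5}$$
Our goal is to lower the rank of an operator to $r$ without decreasing $Z$ by much. We treat small, intermediate, and large eigenvalues in turn. All operators $\sigma,\tau,\tau'$ below are PSD.

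**Lemma 3.2** (Small eigenvalues). *If $T>0$, $\mathrm{Tr}\,\tau\le T$, and $\|\tau\|\le\sqrt T$, then $\ln Z(\tau)\le3r\sqrt T$.*

*Proof.* Put $y=2\sqrt T$. A standard tableau is determined by the sets of entries in its rows. So for $\lambda\vdash k$ with at most $r$ rows,
$$\frac{\dim\lambda}{k!}\le\prod_{i=1}^r\frac1{\lambda_i!}\le e^{ry}y^{-k}.$$
Using $W_k\le\Pi_{\le r}$, then $s_\lambda(1^r)\ge1$, and then (1), we get
$$Z(\tau)\le e^{ry}\sum_{\ell(\lambda)\le r}s_\lambda(\tau/y)\,s_\lambda(1^r)=e^{ry}\det(I-\tau/y)^{-r}.$$
Since $\|\tau/y\|\le1/2$, this is at most $\exp(ry+2rT/y)=\exp(3r\sqrt T)$. ∎

The next two lemmas use a random projection. Suppose $\tau$ has rank $D>r$. Let $P$ be a Haar-random projector of rank $r$ inside the support of $\tau$, and put $\tau_P=\tau^{1/2}P\tau^{1/2}$. Then $\tau_P\le\tau$, the rank of $\tau_P$ is $r$, and (2) gives
$$\Pi_{\le r}\,\tau^{\otimes k}=A_k\,\mathbf E\,\tau_P^{\otimes k}.\tag{6}$$
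In both lemmas we may assume that the rank of $\tau$ is exactly $D$ and exceeds $r$. Indeed, the bounds increase with $D$, and if the rank is at most $r$ we can take $\tau'=\tau$.

**Lemma 3.3** (Intermediate eigenvalues). *Let $\tau$ have rank at most $D$, and let $t>0$. For every $\sigma$, there is $\tau'\le\tau$ of rank at most $r$ such that*
$$\ln Z(\sigma+\tau)\le\ln Z(\sigma+\tau')+rD\ln(1+1/t)+rt\|\tau\|.$$

*Proof.* Apply the first identity in (1) with $x_1=\cdots=x_r=1/(1+t)$. For $\lambda\vdash k$ with $\ell(\lambda)\le r$, it gives
$$\frac{s_\lambda(1^D)}{s_\lambda(1^r)}\le s_\lambda(1^D)s_\lambda(1^r)\le(1+1/t)^{rD}(1+t)^k.$$
The two PSD factors on the right of (6) commute, so
$$\Pi_{\le r}\,\tau^{\otimes k}\le(1+1/t)^{rD}\,\mathbf E\big((1+t)\tau_P\big)^{\otimes k}.$$
Since $W_{j+k}\le I\otimes\Pi^{(k)}_{\le r}$, we may replace $\tau^{\otimes k}$ by $\Pi_{\le r}\tau^{\otimes k}$ in the sum in (5). Therefore
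$$Z(\sigma+\tau)\le(1+1/t)^{rD}\,\mathbf E\,Z(\sigma+\tau_P+t\tau_P)\le(1+1/t)^{rD}e^{rt\|\tau\|}\,\mathbf E\,Z(\sigma+\tau_P).$$
The last step uses (5) and $\mathrm{Tr}\,\tau_P\le r\|\tau\|$. Take $\tau'=\tau_P$ for the best $P$. ∎

This bound grows with $\|\tau\|$. Applying it to the largest eigenvalues would cost an extra logarithm, which the next lemma avoids.

**Lemma 3.4** (Large eigenvalues). *Let $\tau$ have rank at most $D$, where $D\ge r$, and let $0<\kappa\le1$. There is $\tau'\le\tau$ of rank at most $r$ such that*
$$\ln Z(\tau)\le\ln Z(\tau')+\kappa\,\mathrm{Tr}[\tau-\tau']+r(D-r)\ln(1/\kappa).$$

*Proof.* Put $q=D-r$ and $\Lambda(\sigma)=\sum_{j=0}^{rq}\mathrm{Tr}[C_j\sigma^{\otimes j}]/j!$. Every term is nonnegative, so $\Lambda(\sigma)\le\kappa^{-rq}\Lambda(\kappa\sigma)$.

Apply Lemma 2.2 on the support of $\tau_P$. Then (6) becomes
$$\Pi_{\le r}\,\tau^{\otimes k}=\mathbf E\sum_{S\subseteq[k]}C_S\,\tau_P^{\otimes k}.\tag{7}$$
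We use this identity twice. First, take its trace against $W_k/k!$ and sum over $k$. The operator $C_j\tau_P^{\otimes j}$ is PSD and $W_{i+j}\le W_i\otimes I$, so
$$Z(\tau)=\mathbf E\sum_{i,j}\frac{\mathrm{Tr}[W_{i+j}(\tau_P^{\otimes i}\otimes C_j\tau_P^{\otimes j})]}{i!\,j!}\le\mathbf E[Z(\tau_P)\Lambda(\tau_P)]\le\kappa^{-rq}\,\mathbf E[Z(\tau_P)\Lambda(\kappa\tau_P)].$$
Second, multiply (7) by $\kappa^k/k!$, take the trace, and sum over $k$. This gives
$$\mathbf E\big[e^{\kappa\mathrm{Tr}\,\tau_P}\Lambda(\kappa\tau_P)\big]=\sum_k\frac{\kappa^k}{k!}\mathrm{Tr}[\Pi_{\le r}\tau^{\otimes k}]\le e^{\kappa\mathrm{Tr}\,\tau}.$$
Combining the two,
$$Z(\tau)\le\kappa^{-rq}\,e^{\kappa\mathrm{Tr}\,\tau}\max_P\big(Z(\tau_P)\,e^{-\kappa\mathrm{Tr}\,\tau_P}\big).$$
Take $\tau'=\tau_P$ for a maximizing $P$. ∎

Together, the three lemmas remove all dependence on the dimension.

**Lemma 3.5** (Rank reduction). *For every PSD $\rho$ and every $0<\kappa\le1$, there is a PSD $\sigma\le\rho$ of rank at most $r$ such that*
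$$\ln Z(\rho)\le\ln Z(\sigma)+\kappa\,\mathrm{Tr}[\rho-\sigma]+196\,r^2/\kappa.$$

*Proof.* Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\rho$, padded with zeros, and let $T=\sum_{j>r}a_j$. If $T=0$, take $\sigma=\rho$. Otherwise put $D_i=2^ir$, and let $J\ge0$ be the least integer with $D_J\ge\sqrt T$. Note that $a_j\le T/D_i$ whenever $j>r+D_i$.

Split the spectral decomposition of $\rho$ into the following parts:

- the head, with indices $j\le2r$;
- block $i$, with indices $r+D_i<j\le r+D_{i+1}$, for each $0\le i<J$;
- the remainder, with indices $j>r+D_J$.

*Step 1: the remainder.* It has trace at most $T$ and norm at most $T/D_J\le\sqrt T$. By (5) and Lemma 3.2, deleting it lowers $\ln Z$ by at most $3r\sqrt T$.

*Step 2: the blocks.* Block $i$ has rank at most $D_i$ and norm at most $T/D_i$. Put $y_i=\sqrt T/D_i$, so that $y_i\ge2^{J-1-i}\ge1$. Apply Lemma 3.3 to the blocks one at a time, with $t=y_i^{-2}$. Block $i$ is reduced to rank at most $r$, and $\ln Z$ drops by at most
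$$rD_i\big(\ln(1+y_i^2)+1\big)\le4rD_i\sqrt{y_i}=4r\sqrt T/\sqrt{y_i}.$$
Here we used $1+\ln(1+y^2)\le2+4\ln\sqrt y\le4\sqrt y$ for $y\ge1$. The total drop is at most $4r\sqrt T/(1-2^{-1/2})\le14r\sqrt T$.

*Step 3: what is left.* We now have an operator $\tau\le\rho$ of rank at most $(J+2)r$. Apply Lemma 3.4 with parameter $\kappa'=\kappa/2$ to obtain $\sigma$, and put $\Delta=\mathrm{Tr}[\rho-\sigma]$. The drop is at most $\kappa'\Delta+(J+1)r^2\ln(1/\kappa')$. We claim that
$$(J+1)r^2\ln(1/\kappa')\le2r\sqrt T+r^2/\kappa'.$$
This is clear for $J=0$. For $J\ge1$, it follows from
$$(J+1)\ln(1/\kappa')\le\frac{J+1}{\sqrt{\kappa'}}\le\frac{(J+1)^2}4+\frac1{\kappa'}$$
and $(J+1)^2\le8\cdot2^{J-1}\le8\sqrt T/r$.

Adding the three steps gives
$$\ln Z(\rho)-\ln Z(\sigma)\le19r\sqrt T+\kappa'\Delta+r^2/\kappa'.$$
Since $\sigma\le\rho$ has rank at most $r$, we have $\Delta\ge T$. Hence $19r\sqrt T\le\kappa'\Delta+91r^2/\kappa'$, and the total is at most $\kappa\Delta+184r^2/\kappa$. ∎

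### 3.2 An analysis of all the cuts

**Proposition 3.6** (Generating function bound). *Let $\rho$ be a state with $\mathrm{Dist}_r(\rho)=\delta$. For all $s>0$ and $0<\kappa\le1$,*
$$\sum_{k\ge0}\frac{s^k}{k!}\,\mathrm{Acc}_k(\rho)\le\exp\Big(s(1-\delta^2+\kappa\delta^2)+196\,nr^2/\kappa\Big).$$

*Proof.* Let $W^i_k$ be the product of the first $i$ factors in Definition 1.4, acting on $k$ copies of the first $i$ qudits. Each factor commutes with permutations of the copies of any longer prefix. This is also why the factors commute with each other, as observed in [SW22]. The range of $W^i_k$ is thus the intersection of their ranges, and (3) shows that $(W^i_k)_k$ is $r_i$-hereditary.

Let $Z_i$ be the function associated with this family, and put $Z_0(x)=e^x$ for scalars $x$. If $\sigma$ has rank at most $r_i$, then the $i$-th factor acts trivially on $\sigma^{\otimes k}$. So in that case
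$$Z_i(\sigma)=Z_{i-1}(\mathrm{Tr}_i\,\sigma),\tag{8}$$
where $\mathrm{Tr}_i$ traces out qudit $i$.

Start with $\rho_n=s\rho$. For $i=n,\ldots,1$, apply Lemma 3.5 to $Z_i$ and $\rho_i$ to get $\sigma_i\le\rho_i$ of rank at most $r_i$, and set $\rho_{i-1}=\mathrm{Tr}_i\,\sigma_i$. By (8),
$$\ln Z_i(\rho_i)\le\ln Z_{i-1}(\rho_{i-1})+\kappa(\mathrm{Tr}\,\rho_i-\mathrm{Tr}\,\rho_{i-1})+196r^2/\kappa.$$
The last operator $\rho_0$ is a scalar. Summing over $i$,
$$\ln Z_n(s\rho)\le(1-\kappa)\rho_0+\kappa s+196nr^2/\kappa.$$

It remains to show that $\rho_0\le s(1-\delta^2)$, and we may assume $\rho_0>0$. Put $Q_0=1$, and let $Q_i$ project onto the range of $(Q_{i-1}\otimes I)\sigma_i(Q_{i-1}\otimes I)$. Then $Q_i\le Q_{i-1}\otimes I$, the rank of $Q_i$ is at most $r_i$, and
$$\mathrm{Tr}[Q_i\rho_i]\ge\mathrm{Tr}[Q_i\sigma_i]=\mathrm{Tr}[(Q_{i-1}\otimes I)\sigma_i]=\mathrm{Tr}[Q_{i-1}\rho_{i-1}].$$
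Hence $\mathrm{Tr}[Q_n\rho_n]\ge\rho_0>0$, and so $Q_n=|\phi\rangle\langle\phi|$ for some unit vector. This vector lies in the range of $Q_i\otimes I$ for every $i$, so it belongs to $\mathrm{MPS}(r)$. Therefore $\rho_0\le s\langle\phi|\rho|\phi\rangle\le s(1-\delta^2)$. ∎

*Proof of Theorem 1.5.* The lower bound follows from (3). For the upper bound, put $u=\delta r\sqrt{n/m}$. We may assume $400u<\delta^2$, since otherwise the bound is at least $1$. Set $\kappa=u/\delta^2$ and $w=1-\delta^2+u\in(0,1]$. Then $nr^2/\kappa=mu$, and in particular $mu\ge1$.

Let $K$ be Poisson with mean $m$. Proposition 3.6 with $s=m/w$ says that
$$\mathbf E\big[w^{-K}\mathrm{Acc}_K(\rho)\big]\le e^{196mu}.$$
The integer $m$ is a median of $K$, and $\mathbf E\max(m-K,0)=\frac12\mathbf E|K-m|\le\frac12\sqrt m$. Thus $\mathbf E[m-K\mid K\le m]\le\sqrt m$. By heredity, $\mathrm{Acc}_k$ is nonincreasing in $k$. Restricting to the event $K\le m$ and applying Jensen's inequality gives
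$$\mathbf E\big[w^{-K}\mathrm{Acc}_K(\rho)\big]\ge\tfrac12\,w^{-m+\sqrt m}\,\mathrm{Acc}_m(\rho).$$
Therefore $\mathrm{Acc}_m(\rho)^{1/m}\le w^{1-1/\sqrt m}e^{197u}$. By the weighted AM–GM inequality,
$$w^{1-1/\sqrt m}\le w+(1-w)/\sqrt m\le w+u\le1.$$
Also $e^{197u}\le1+394u$, since $197u\le1$. Hence $\mathrm{Acc}_m(\rho)^{1/m}\le1-\delta^2+396u$. ∎

### 3.3 A matching example

We use the hard state of [SW22] and let its local dimension grow.

*Proof of Proposition 1.6.* Let $h=\lfloor n/2\rfloor$, and define $\theta$ by $(1-\theta)^h=1-\delta^2$. Then $\delta^2/h\le\theta\le1/4$. For large $d$, put $\theta'=\theta/(1-(r-1)/d)$. Let $\psi$ be a product of pairs, each having one Schmidt coefficient $1-\theta'$ and $d$ coefficients $\theta'/d$. By Lemma 2.1, $\mathrm{Dist}_r(\psi)=\delta$.

Let $\tau$ be the reduced state of half of a pair. The $m$ copies of a pair lie in the symmetric subspace, and they stay there when $\Pi_{\le r}$ is applied to one half. So the factor of $\Pi_{\mathrm{MPS}}$ at a cut through a pair acts only on that pair, and all other factors act trivially. Thus $\mathrm{Acc}_m(\psi)=p^h$, where $p=\mathrm{Tr}[\Pi_{\le r}\tau^{\otimes m}]$.

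Put $b=\lfloor\sqrt{m\theta}/5\rfloor\ge r$ and $j=(r-1)b\le m/2$. Let $\mu\vdash j$ be the rectangle with $r-1$ rows and $b$ columns. Keep only the part of $\tau^{\otimes m}$ in which $m-j$ copies are in the top eigenvector and the other $j$ lie in the range of $\Pi_\mu$ on $(\mathbb C^d)^{\otimes j}$. By the description of ranges after (2), this part is accepted. Hence
$$p\ge\binom mj(1-\theta')^{m-j}(\theta'/d)^j\,\dim\mu\cdot s_\mu(1^d).$$
Let $H\le(2b)^j$ be the product of the hook lengths of $\mu$. The hook formulas give $\dim\mu=j!/H$, and $s_\mu(1^d)/d^j\to1/H$ as $d\to\infty$. So the right side tends to a limit that is at least
$$(1-\theta)^m\big(m\theta/(8b^2)\big)^j\ge(1-\theta)^m\,3^j.$$
For large $d$, it follows that $\mathrm{Acc}_m(\psi)\ge(1-\delta^2)^me^{hj}$. Finally, $b\ge\sqrt{m\theta}/10$, $r-1\ge r/2$, and $h\ge n/3$ give $hj\ge\delta r\sqrt{nm}/35$. Taking $m$-th roots and using $1-\delta^2\ge1/2$ proves the claim. ∎

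## 4 An algorithm for estimating the distance to matrix product states

For a set $S$ of copies, write $\Pi^S_{\mathrm{MPS}}$ for the projector of the MPS tester on those copies, with $\Pi^\emptyset_{\mathrm{MPS}}=I$. These projectors need not commute, so we measure their average. The idea of testing the spectrum of an average of projectors also underlies the quantum OR test of Harrow, Lin, and Montanaro [HLM17].

**Definition 4.1** (The distance estimator). Put $b=\ln(6/\beta)$ and $s=900(nr^2+b)/\eta^2$.

1. Draw $K$ from the Poisson distribution with mean $s/\gamma$. If $K>4s/\gamma$, output $0$ and stop.
2. On $K$ copies of $\rho$, measure the observable
$$M=\sum_{S\subseteq[K]}\gamma^{|S|}(1-\gamma)^{K-|S|}\,\Pi^S_{\mathrm{MPS}}.$$
3. If the observed eigenvalue is $a\in(0,1]$, output $\widehat\delta=\sqrt{\ln(1/a)/s}$.

We will use the following tail bound for a Poisson variable $X$ with mean $\mu$:
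$$\Pr[X\ge x]\le\exp\big(-(\sqrt x-\sqrt\mu)^2\big)\qquad(x\ge\mu).\tag{9}$$
For $\mu>0$, it follows from Markov's inequality applied to $y^X$ with $y=\sqrt{x/\mu}$, using $\ln y\ge1-1/y$.

*Proof of Theorem 1.7.* The estimator uses at most $4s/\gamma$ copies. On a state in $\mathrm{MPS}(r)$ it observes $a=1$ by (3), so its output is always $0$.

By (9), it stops in the first step with probability at most $e^{-s/\gamma}\le e^{-b}$. We analyze the version that never stops there, and add this probability at the end. Write $\delta=\mathrm{Dist}_r(\rho)$.

*Step 1: the estimate is not too small.* We may assume $\delta>\eta$. If each of the $K$ copies is placed in $S$ independently with probability $\gamma$, then $|S|$ is Poisson with mean $s$. Apply Proposition 3.6 with $\kappa=14r\sqrt{n/s}/\delta\le1$ to get
$$\mathbf E\,a=e^{-s}\sum_k\frac{s^k}{k!}\mathrm{Acc}_k(\rho)\le\exp\big(-s\delta^2+28\,\delta r\sqrt{ns}\big).$$
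By Markov's inequality, with probability at least $1-e^{-b}$,
$$\widehat\delta^{\,2}\ge\delta^2-28\,\delta r\sqrt{n/s}-b/s\ge\delta^2-\tfrac{28}{30}\delta\eta-\tfrac1{900}\eta^2\ge\delta^2-\delta\eta\ge(\delta-\eta)^2.$$

*Step 2: the estimate is not too large.* Let $|\phi\rangle\in\mathrm{MPS}(r)$ attain the overlap. Let $N$ be the observable that counts the copies orthogonal to $|\phi\rangle$. By (3),
$$M\ge\big(\gamma\phi+(1-\gamma)I\big)^{\otimes K}=(1-\gamma)^N.$$
If we measured $N$ instead of $M$, the outcome $X$ would be Poisson with mean $s\delta^2/\gamma$. Put
$$x=\big(\delta\sqrt{s/\gamma}+\sqrt b\big)^2,\qquad v=e^{-b}(1-\gamma)^x.$$
Inversion reverses the order of positive definite operators, so
$$\Pr[a\le v]\le\mathbf E_K\mathrm{Tr}\big[2v(M+vI)^{-1}\rho^{\otimes K}\big]\le\mathbf E\,\frac{2v}{(1-\gamma)^X+v}\le2\Pr[X>x]+2e^{-b}\le4e^{-b}.$$
Now suppose $a>v$. Since $-\ln(1-\gamma)\le\gamma(1+\gamma)$ for $\gamma\le1/2$,
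$$\widehat\delta^{\,2}\le b/s+(1+\gamma)\big(\delta+\sqrt{\gamma b/s}\big)^2.$$
Hence $\widehat\delta\le(1+\gamma)\delta+2\sqrt{b/s}\le(1+\gamma)\delta+\eta$.

The total failure probability is at most $6e^{-b}=\beta$. ∎

## 5 A lower bound for tolerant testing of matrix product states

As in [SW22], our hard states are products of pairs. We draw their Schmidt coefficients from two distributions with matching moments. This method comes from classical work on support size and tolerant testing [VV11, WY19, CJKL22], and [Wan26] uses it for large bond dimension. With tolerance, a small fraction of the pairs in a close state may violate the rank constraint. This lets us match many moments even when $r=2$.

**Lemma 5.1** (Matching moments). *Let $L\ge1$ be an integer and $0<y\le1/2$. There are distributions $\mu_{\mathrm{close}}$ on $[0,L^2]$ and $\mu_{\mathrm{far}}$ on $[y,L^2]$ that have the same first $L$ moments and satisfy $\mu_{\mathrm{close}}(\{0\})\ge1-7y$.*

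*Proof.* To each node $v\in\{0,y,1^2,2^2,\ldots,L^2\}$, assign the weight $w_v=\prod_{v'\ne v}(v-v')^{-1}$. There are $L+2$ nodes, so Lagrange interpolation gives $\sum_vw_vv^k=0$ for $0\le k\le L$.

Let $\mu_{\mathrm{close}}$ be proportional to $|w_v|$ on the nodes whose weight has the same sign as $w_0$. Let $\mu_{\mathrm{far}}$ be proportional to $|w_v|$ on the other nodes. The case $k=0$ shows that the two normalizations agree, so the moments match. Finally, $|w_0|=1/(y\,(L!)^2)$ and
$$|w_{j^2}|=\frac2{(j^2-y)(L-j)!\,(L+j)!}\le\frac4{j^2\,(L!)^2}.$$
Since $w_y$ and $w_0$ have opposite signs, $\mu_{\mathrm{close}}$ has mass at most $4y\sum_jj^{-2}\le7y$ away from zero. ∎

*Proof of Theorem 1.9.* Set
$$h=\lfloor n/2\rfloor,\quad N=h(r-1),\quad L=\lceil\log_2(2N)\rceil,\quad y=\frac{\alpha^2}{140},\quad\theta=\frac{2\delta^2}{Ny}.$$
We generate the $h$ pairs independently. For each pair, draw $x_1,\ldots,x_{r-1}$ independently, from $\mu_{\mathrm{close}}$ in the close ensemble and from $\mu_{\mathrm{far}}$ in the far ensemble. Put
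$$p_j=\theta x_j,\qquad p_{r-1+j}=\theta y\qquad(1\le j\le r-1),\qquad p_0=1-\sum_{j\ge1}p_j.$$
The state of the pair is $\sum_{j=0}^{2r-2}\zeta_j\sqrt{p_j}\,|jj\rangle$, where the $\zeta_j$ are independent uniform phases. If $c$ is small enough, the hypothesis of the theorem gives
$$1-p_0\le2(r-1)\theta L^2=\frac{560\,\delta^2L^2}{\alpha^2h}\le\frac12,$$
so this state is well defined.

*Step 1: the distances.* In the far ensemble, every Schmidt coefficient is at least $\theta y$. So the $r-1$ smallest coefficients of each pair all equal $\theta y$. By Lemma 2.1, the overlap is
$$(1-2\delta^2/h)^h\le e^{-2\delta^2}\le1-\delta^2.$$
A tester therefore accepts this ensemble with probability at most $1/3$.

In the close ensemble, let $Y$ be the number of nonzero variables among all $N$ of the $x_j$. Deleting the term with index $r-1+j$ whenever $x_j\ne0$ leaves at most $r$ terms in each pair. By Lemma 2.1, $\mathrm{Dist}_r^2\le\theta yY$, and so
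$$\mathbf E\,\mathrm{Dist}_r^2\le7\theta y^2N=\alpha^2\delta^2/10.$$
By Markov's inequality, the distance is at most $\alpha\delta$ with probability at least $9/10$. A tester accepts this ensemble with probability at least $3/5$.

Thus, if a tester uses $m$ copies, the two averaged $m$-copy states have trace distance at least $3/5-1/3>1/4$.

*Step 2: reduction to counts.* Take $m$ copies of one pair, and group the terms by the vector $(k_0,\ldots,k_{2r-2})$ that counts how often each index occurs. Averaging over the phases removes all coherence between different count vectors. What remains is a mixture of orthonormal states that do not depend on $p$, with multinomial weights. So the trace distance in Step 1 equals the total variation distance between the two laws of the count vectors.

*Step 3: a hybrid argument.* Suppose that $m\le1/(8e\theta L)$. We switch the $N$ variables from $\mu_{\mathrm{close}}$ to $\mu_{\mathrm{far}}$ one at a time.

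Consider the switch of one variable $x_j$, and fix all the others. In its pair, the sum $p_0+p_j\ge1/2$ does not depend on $x_j$. Hence neither does the joint law of all the counts other than $k_0$ and $k_j$. Given those counts, $k_j$ is binomial with some number $m'\le m$ of trials and success probability
$$\pi=\frac{\theta x_j}{p_0+p_j}\le2\theta L^2.$$
Its probabilities are polynomials in $\pi$:
$$\binom{m'}i\pi^i(1-\pi)^{m'-i}=\sum_{k\ge i}(-1)^{k-i}\binom{m'}k\binom ki\pi^k.$$
The terms with $k\le L$ have the same expectation under both distributions. So one switch changes the law of the counts, in total variation distance, by at most
$$\frac12\sum_{k>L}\binom mk2^k(2\theta L^2)^k\le\frac12\sum_{k>L}(4em\theta L)^k\le2^{-L-1}.$$
All $N$ switches change it by at most $N2^{-L-1}\le1/4$, which contradicts Step 1. We conclude that
$$m>\frac1{8e\theta L}=\frac{Ny}{16e\,\delta^2L}=\Omega\!\left(\frac{\alpha^2\,nr}{\delta^2\log(nr)}\right).\qquad∎$$

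## References

[BBK+24] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283.

[BHN26] Z. Bao, J. Helsen, and T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.

[BJW26] J. Beckey, F. G. Jeronimo, and P. Wu. An optimal analysis of the product test. arXiv:2607.21477.

[CC26] C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[CJKL22] C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. COLT 2022.

[CWZ24] K. Chen, Q. Wang, and Z. Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599.

[GW09] R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

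[Her55] C. Herz. Bessel functions of matrix argument. *Annals of Mathematics*, 1955.

[HKP20] H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.

[HLM17] A. Harrow, C. Lin, and A. Montanaro. Sequential measurements, disturbance and property testing. SODA 2017.

[HM13] A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 2013.

[Jam64] A. James. Distributions of matrix variates and latent roots derived from normal samples. *Annals of Mathematical Statistics*, 1964.

[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

[Mac95] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, second edition. Oxford University Press, 1995.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. STOC 2015.

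[OW16] R. O'Donnell and J. Wright. Efficient quantum tomography. STOC 2016.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. SODA 2022. arXiv:2201.01824.

[VC06] F. Verstraete and J. I. Cirac. Matrix product states represent ground states faithfully. *Physical Review B*, 2006.

[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
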